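# Birder Escapes Saddle Points: $\epsilon^{-7/2}$ Convergence with One-Bit Updates and Sublinear Dimension Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

The one-bit adaptive optimizer Birder was shown by Peng et al. to reach gradient norm $\epsilon$ in $\tilde O(\epsilon^{-4})$ rounds. We prove a faster rate and a stronger form of stationarity. We keep their setting: identically distributed data on $n$ workers, bounded stochastic gradients, a Lipschitz gradient, and a running maximum with a positive offset in the denominator. We add the assumption of a Lipschitz Hessian. With a suitable random cyclic learning rate and averaged outputs, Birder finds an $\epsilon$-second-order stationary point in dimension $d$ within

$$\tilde O\big(d^{9/10}/(n\epsilon^{7/2})\big)$$

rounds, plus terms of order $\epsilon^{-3}$ whose coefficients are polynomial in $d$. Here $\tilde O$ hides logarithms and a polynomial in the ratio of the gradient bound to the offset. No noise is added to the gradients, since Birder's own rounding supplies the perturbation. Individual stochastic gradients need not even be continuous. For such an oracle, the best earlier bound we know is $\tilde O(d\epsilon^{-4})$, also among full-precision methods, so for small $\epsilon$ both exponents improve.

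## 1 Introduction

One-bit optimizers reduce the cost of distributed training by sending a single sign per coordinate. Birder, introduced by Peng et al. [12], forms an adaptive update on each worker, rounds it randomly to $\pm1$, and corrects the rounding by error feedback in both directions. Theorem 1 of [12] bounds the squared average gradient norm by $O(\log T/\sqrt T)$ after $T$ rounds. Its constants grow with $d$ and do not improve with $n$. The bound also allows the method to stop at a saddle point.

When the Hessian is $M$-Lipschitz, the usual stronger target is an *$\epsilon$-second-order stationary point* ($\epsilon$-SOSP):

$$\|\nabla f(x)\|\le\epsilon,\qquad \nabla^2f(x)\succeq-\sqrt{M\epsilon}\,I. \tag{1}$$

Earlier guarantees for (1) fall into three groups.

(i) *Full-precision SGD.* With injected Gaussian noise, Jin et al. [10] obtain $\tilde O(d\epsilon^{-4})$ iterations, or $\tilde O(\epsilon^{-4})$ if every stochastic gradient is Lipschitz. Fang et al. [8] obtain $\tilde O(\epsilon^{-7/2})$, using Lipschitz stochastic gradients and dispersive noise.

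(ii) *Compressed SGD.* Avdiukhin and Yaroslavtsev [2] retain the leading terms of [10] under compression. Chen et al. [4] obtain the leading term $\tilde O(1/(n\epsilon^4))$ on heterogeneous data with Lipschitz stochastic gradients. Both inject Gaussian noise.

(iii) *Methods that rely on the sampling noise.* Daneshmand et al. [6], and Staib et al. [15] for adaptive methods, assume that this noise excites the directions of negative curvature. Their exponents are larger than $4$.

Two further works are related. Sun et al. [17] prove a rate $(nT)^{-2/7}$ for an accelerated distributed sign method, for first-order stationarity only. Bo and Wang [3] observed that a specially designed random quantizer can replace injected noise in decentralized gradient descent.

We use the rounding that Birder already performs, amplified once per cycle by a large learning rate. Our **contributions** are as follows.

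- Under the assumptions of [12] and a Lipschitz Hessian, **Birder finds an $\epsilon$-SOSP with leading complexity $\tilde O(d^{9/10}/(n\epsilon^{7/2}))$** (Section 3). If only a small gradient is required, the factor $d^{9/10}$ disappears.
- We show that **two stages of error feedback preserve enough randomness to escape saddle points**, uniformly in $n$. The perturbation is neither centered nor isotropic, and it is supported on the vertices of a cube (Lemmas 2 and 7).
- We obtain **sublinear dimension dependence in the leading term without smooth samples**. The sampling noise is allowed to exceed the perturbation along the escape direction. Each attempt then succeeds with small probability, and we show that failed attempts cost correspondingly little (Lemmas 6 and 7).

## 2 Birder with a Cyclic Learning Rate

We minimize $f:\mathbb R^d\to\mathbb R$ with $n$ workers, each of which evaluates a stochastic gradient $g(x;\xi)$. The quantizer acts independently on coordinates and on different calls:

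$$\mathcal Q(y)\in\{-1,1\},\qquad \mathbb P(\mathcal Q(y)=1)=\tfrac12\big(1+\operatorname{clip}(y)\big),\qquad \operatorname{clip}(y)=\max\{-1,\min\{1,y\}\}.$$

**Algorithm 1. Birder [12]**

**Input:** $x_1$, $\beta\in[0,1)$, $\rho>0$, and learning rates $\{\alpha_t\}$. Initially $m_0^{(i)}=\hat b_0^{(i)}=e_0^{(i)}=\bar e_0=0$ and $b_0^{(i)}=\rho$. For $t=1,\dots,T$, with all operations entrywise:

1. Worker $i$ computes $g_t^{(i)}=g(x_t;\xi_t^{(i)})$ and
$$m_t^{(i)}=\beta m_{t-1}^{(i)}+(1-\beta)g_t^{(i)},\quad \hat b_t^{(i)}=\beta\hat b_{t-1}^{(i)}+(1-\beta)|g_t^{(i)}|,\quad b_t^{(i)}=\max\{b_{t-1}^{(i)},\hat b_t^{(i)}+\rho\}.$$
2. With $a_t^{(i)}=m_t^{(i)}/b_t^{(i)}$, it sends $u_t^{(i)}=\mathcal Q(a_t^{(i)}+e_{t-1}^{(i)})$ and sets $e_t^{(i)}=e_{t-1}^{(i)}+a_t^{(i)}-u_t^{(i)}$.
3. The server returns $\bar u_t=\mathcal Q(\frac1n\sum_iu_t^{(i)}+\bar e_{t-1})$ and sets $\bar e_t=\bar e_{t-1}+\frac1n\sum_iu_t^{(i)}-\bar u_t$.
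4. Every worker sets $x_{t+1}=x_t-\alpha_t\bar u_t$.

This is Algorithm 1 of [12], with three details fixed.

- The running maximum, which comes from AMSGrad [14], is active from the first round.
- The offset $\rho$ is the constant that footnote 5 of [12] adds to the denominator.
- The probability in $\mathcal Q$ is clipped. Error feedback can move the input outside $[-1,1]$, so we never assume that $\mathcal Q$ is unbiased.

**The schedule.** There are $N$ cycles of $2K$ rounds, and cycle $k$ starts at $t_k=2K(k-1)+1$. Set

$$\alpha_t=\rho\eta_t+h_t. \tag{2}$$

In the first $K$ rounds of a cycle, the *probe*, $\eta_t=\eta$. In the last $K$ rounds, the *recovery*, $\eta_t=q\eta$. The term $h_t$ equals $h$ in one round of each cycle, the *spike*, and is zero otherwise. That round is uniform among the first $J$ rounds of the cycle, independently of everything else. The outputs are the probe averages

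$$\bar x_k=\frac1K\sum_{t=t_k}^{t_k+K-1}x_t,\qquad k=1,\dots,N.$$

The schedule can be drawn and shared before training. Each message still has one bit per coordinate.

**Remark.** Periodic large steps were used in [6, 15] to amplify sampling noise. Here they amplify the rounding, which is indispensable. For $f(x)=\cos x$ with exact gradients and $x_1=0$, uncompressed Birder, Adam and SGD stay at a maximum under every learning-rate sequence.

## 3 Theoretical Analysis

Norms are Euclidean or spectral. Assumptions 1–4 are those of [12], with a separate symbol for the variance. One may always take $\sigma=G$.

**Assumption 1.** [Finite gap] *$f(x_1)-\inf f\le\Delta$.*

**Assumption 2.** [Smoothness] *$\nabla f$ is $L$-Lipschitz.*

**Assumption 3.** [Sampling] *The samples $\xi_t^{(i)}$ are i.i.d. For every $x$, $\mathbb Eg(x;\xi)=\nabla f(x)$ and $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.*

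**Assumption 4.** [Bounded gradients] *$\|g(x;\xi)\|\le G$ for all $x,\xi$.*

**Assumption 5.** [Second-order smoothness] *$\nabla^2f$ is $M$-Lipschitz, with $M>0$.*

Write

$$\theta=1-\beta,\qquad B=G+\rho,\qquad \kappa=B/\rho,\qquad \gamma=\sqrt{M\epsilon},\qquad \ell=\sqrt{\epsilon/M}.$$

**Theorem 1.** *There is an absolute constant $C_0$ with the following property. Let Assumptions 1–5 hold, and let $0<\epsilon\le G$, $0<\delta<1/2$ and $1\le q\le d^{1/10}$. Run Algorithm 1 for $T=2NK$ rounds with schedule (2), where*

$$K=\left\lceil\Lambda^{22}\left(\frac{q^6\sigma^2}{n\epsilon^2}+\frac{qdB}{\theta\epsilon}+\frac{qL}{\gamma}\right)\right\rceil,\qquad N=\left\lceil\Lambda^{14}q^3\left(\frac{\Delta\sqrt M}{\epsilon^{3/2}}+\frac{G+dL^2/M}{\epsilon}+qd^{3/2}\right)\right\rceil,$$

$$\eta=\frac{\Lambda}{\gamma K},\qquad h=\frac{\ell}{2\Lambda^8q\sqrt d},\qquad J=\lceil36\kappa\rceil,$$

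*and $\Lambda$ is any number with $\Lambda\ge C_0\kappa\ln(dT/\delta)$. Then, with probability at least $1-\delta$:*

*(a) at least $9N/10$ of the outputs satisfy $\|\nabla f(\bar x_k)\|\le\epsilon$;*

*(b) if $q=d^{1/10}$, at least $9N/10$ of the outputs are $\epsilon$-SOSPs.*

Since $T$ is polynomial in $\Lambda$, we can take $\Lambda$ to be $\kappa$ times a logarithm of the problem parameters. From now on $\tilde O$ hides powers of this $\Lambda$. The leading term of $T$ as $\epsilon\to0$ is

$$\tilde O\left(\frac{q^9\,\Delta\sqrt M\,\sigma^2}{n\,\epsilon^{7/2}}\right),$$

and the other terms are of order at most $\epsilon^{-3}$. Taking $q=1$ gives a first-order guarantee with no power of $d$ in the leading term. Taking $q=d^{1/10}$ gives the second-order guarantee.

To compare with earlier work, regard $\Delta,L,M,G,\sigma,\rho,\beta$ as constants. For $\epsilon\le d^{-2}$, part (b) gives

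$$T=\tilde O\left(\frac{d^{9/10}}{n\epsilon^{7/2}}+\frac{d^{7/5}}{\epsilon^{5/2}}\right).$$

The first term dominates for $n\le1/(\sqrt d\,\epsilon)$, and it improves both exponents in the bound $\tilde O(d\epsilon^{-4})$ of [2, 10]. For the scaled sign compressor and non-Lipschitz samples, the full bound of [2] is $\tilde O(d\epsilon^{-4}+d^3\epsilon^{-5/2})$. Our $T$ is at most of this order for all $d$ and all $\epsilon\le1$. These comparisons are on the class satisfying Assumption 4, which [2, 10] do not require.

The exponent $9/10$ comes from the following balance. Measure lengths in units of $\ell$ and ignore powers of $\Lambda$. A spike has length $q^{-1}$, and after the recovery it costs $q^{-3}$ times the gain of one escape. Its component along the escape direction is $h=q^{-1}d^{-1/2}$. The sampling noise in a probe has size $\varsigma=q^{-3}$. Lemma 7 needs $\varsigma^2\lesssim h$, and then gives an escape probability of order $h/\varsigma$, which must cover the cost $q^{-3}$. Both conditions hold at $q=d^{1/10}$.

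Without Assumption 5, our reformulation of the algorithm gives the familiar error-feedback rate. We record it because it sharpens Theorem 1 of [12] under that theorem's own assumptions.

**Proposition 1.** *Under Assumptions 1–4, if $\alpha_t=\rho\eta$ for all $t$ with $\eta\le1/(2L)$, then*

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|^2\le\kappa\left(\frac{4\Delta}{\eta T}+\frac{2L\eta\sigma^2}{n}+\frac{32\eta^2L^2B^2d}{\theta^2}\right).$$

*Optimizing $\eta$ gives $O\big(\kappa\big[\sigma\sqrt{L\Delta/(nT)}+(L\Delta B\sqrt d/(\theta T))^{2/3}+L\Delta/T\big]\big)$.*

## 4 Conclusion

For bounded stochastic gradients and a Lipschitz gradient and Hessian, a suitable learning-rate schedule lets Birder reach second-order stationary points at the rate $\epsilon^{-7/2}$. The leading term has linear speedup and is sublinear in the dimension. The random rounding introduced to save communication also provides all the exploration that this guarantee needs.

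# Appendix

## A Theoretical Analysis for Algorithm 1

Several ingredients are borrowed. Lemma 1 combines virtual iterates [16], the telescoping of monotone preconditioners [5], and the bounded state of a sigma-delta quantizer [7]. Lemma 3 is a finite-horizon version of the forward and backward integration used in shadowing [11]. The principle that a trajectory either descends or stays local appears in [8, 10], and our time scales and iterate averaging follow [8]. Comparing coupled runs near a saddle is due to [9].

Let $\mathcal F_t$ be the history before round $t$, including the learning rates through round $t$. Let $\mathcal F_t^+$ also contain the samples of round $t$. Let $\mathcal H_k$ be the history before cycle $k$, without the spike time of that cycle. Define

$$P_t^{(i)}=\operatorname{diag}(\rho/b_{t-1}^{(i)}),\qquad P_t=\frac1n\sum_iP_t^{(i)},\qquad \zeta_t=\frac1n\sum_iP_t^{(i)}\big(g_t^{(i)}-\nabla f(x_t)\big).$$

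Entrywise, $|m_t^{(i)}|\le\hat b_t^{(i)}\le G$. Hence $|a_t^{(i)}|\le1-1/\kappa$ and $\kappa^{-1}I\preceq P_{t+1}\preceq P_t\preceq I$. The matrices $P_t^{(i)}$ are $\mathcal F_t$-measurable, so

$$\mathbb E[\zeta_t\mid\mathcal F_t]=0,\qquad \mathbb E[\|\zeta_t\|^2\mid\mathcal F_t]\le\sigma^2/n,\qquad \|\zeta_t\|\le2G. \tag{3}$$

For a finite sequence of vectors, put $|\nu|_*=\max_{a\le b}\|\sum_{t=a}^b\nu_t\|$. Summation by parts gives, for matrices $Q_t$,

$$\Big\|\sum_{t=a}^bQ_t\nu_t\Big\|\le\Big(\min\{\|Q_a\|,\|Q_b\|\}+\sum_{t=a+1}^b\|Q_t-Q_{t-1}\|\Big)|\nu|_*. \tag{4}$$

In particular, nonincreasing weights in $[0,1]$ do not increase $|\cdot|_*$.

We use the Bernstein form of [13, Theorem 3.4]. If $Y_s$ are martingale differences in a Euclidean space, with norms at most $a$ and conditional second moments summing to at most $b^2$, then

$$\mathbb P\Big(\max_j\Big\|\sum_{s\le j}Y_s\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2b^2+2ax/3}\Big). \tag{5}$$

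The letter $C$ denotes absolute constants that do not depend on $C_0$. We take $C_0$ sufficiently large and use $\Lambda\ge C_0\kappa$ freely. The analysis involves the scales

$$\tau=\eta K=\frac\Lambda\gamma,\quad R=\frac{\ell}{\Lambda^4},\quad r=\frac{\ell}{\Lambda^8q},\quad \varsigma=\frac{\ell}{\Lambda^9q^3},\quad \omega=\frac{h}{\Lambda^5R},\quad D=\frac{8\eta B\sqrt d}{\theta}.$$

Substituting the parameters of Theorem 1 gives

$$\begin{gathered}\tau MR=\Lambda^{-3},\qquad q\eta L\le\tfrac14,\qquad \eta^2K\sigma^2/n\le\varsigma^2/\Lambda^2,\qquad D\le\Lambda^{-3}h,\\ h\sqrt d=r/2,\qquad h\le\Lambda\varsigma/2,\qquad q\varsigma\le r/\Lambda,\qquad 2\eta G\le\varsigma/\Lambda^2,\\ K\ge\Lambda^{22},\qquad N\ge\Lambda^{14}q^{19}.\end{gathered} \tag{6}$$

### A.1 Auxiliary Lemmas

**Lemma 1.** *For any learning rates, all entries of $e_t^{(i)}$ and $\bar e_t$ lie in $[-2,2]$. There are $\mathcal F_{t+1}$-measurable vectors $\psi_t$, with $\psi_0=0$ and $\|\psi_t\|\le4B\sqrt d/\theta$, such that*

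$$\rho\bar u_t=P_t\nabla f(x_t)+\zeta_t-(\psi_t-\psi_{t-1}).$$

*Consequently, under (2),*

$$x_{t+1}=x_t-\eta_tP_t\nabla f(x_t)+\nu_t,\qquad \nu_t=-\eta_t\zeta_t+\eta_t(\psi_t-\psi_{t-1})-h_t\bar u_t. \tag{7}$$

**Proof.** Each quantizer receives a number in $[-1,1]$ plus its previous error. If that error lies in $[-2,2]$, the sum $y$ lies in $[-3,3]$. Then $|y-\mathcal Q(y)|\le2$, because $\mathcal Q(y)=\operatorname{sign}y$ when $|y|>1$. The first claim follows by induction.

Put $a_t=\frac1n\sum_ia_t^{(i)}$, with $a_0=0$, and $E_t=\frac1n\sum_ie_t^{(i)}+\bar e_t$. Then $\bar u_t=a_t+E_{t-1}-E_t$. With $c_t=\frac1n\sum_i(P_t^{(i)}-P_{t+1}^{(i)})m_t^{(i)}$, the momentum recursion gives

$$\rho a_t=\beta\rho a_{t-1}+\theta\big(P_t\nabla f(x_t)+\zeta_t\big)-c_t.$$

The identity therefore holds with

$$\psi_t=\rho E_t+\frac{\beta\rho}{\theta}a_t+\frac1\theta\sum_{s\le t}c_s.$$

Each $P_t^{(i)}$ is nonincreasing in $t$, so every entry of $\sum_s|c_s|$ is at most $G$. Thus $\|\psi_t\|_\infty\le4\rho+(\beta\rho+G)/\theta\le4B/\theta$. ∎

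**Lemma 2.** *Let $V_{t,j}=\operatorname{Var}((\bar u_t)_j\mid\mathcal F_t^+)$. For any deterministic learning rates from round $t_0$ on, any state reachable at that round, and any coordinate $j$,*

$$\frac1J\sum_{t=t_0}^{t_0+J-1}\mathbb EV_{t,j}\ge\frac1{32\kappa}.$$

**Proof.** Consider one scalar quantizer, with input $a_t\in[-1,1]$, error $e_t$ and output $u_t$. Put $y=a_t+e_{t-1}$, $c=\operatorname{clip}(y)$ and $U_t=1-c^2$. Given $y$, both the variance of $u_t$ and the mean of $|u_t-c|$ equal $U_t$. Moreover,

$$|e_t|\le|y|-|c|+|u_t-c|\le|e_{t-1}|-(1-|a_t|)+U_t+|u_t-c|.$$

Take expectations and sum over the $J$ rounds. The initial error has size at most $2$, so

$$2\sum_t\mathbb EU_t\ge\sum_t\mathbb E(1-|a_t|)-2. \tag{8}$$

For worker $i$ this gives $\sum_t\mathbb EU_t^{(i)}\ge J/(2\kappa)-1$. If $n=1$, then $\bar e_t=0$ and $\bar u_t=u_t^{(1)}$, and the claim follows.

For $n\ge2$, let $a$ be the server's input. It is an average of conditionally independent signs with means $c^{(i)}$. By Jensen's inequality,

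$$\mathbb E[1-a^2\mid\mathcal F_t^+]=1-\Big(\frac1n\sum_ic^{(i)}\Big)^2-\frac1{n^2}\sum_iU_t^{(i)}\ge\frac1{2n}\sum_iU_t^{(i)}.$$

Since $1-|a|\ge(1-a^2)/2$, inequality (8) for the server gives

$$\sum_t\mathbb EU_t^{\rm server}\ge\frac{J}{16\kappa}-\frac98\ge\frac{J}{32\kappa}.$$

The law of total variance gives $\mathbb EV_{t,j}\ge\mathbb EU_t^{\rm server}$. ∎

**Lemma 3.** *Let $P$ be diagonal with $\kappa^{-1}I\preceq P\preceq I$. Let $H$ be a matrix such that $\tilde H=P^{-1/2}HP^{1/2}$ is symmetric. Consider*

$$w_{s+1}=(I-\eta_sH)w_s+\nu_s,\qquad 0\le s<\bar s\le T,$$

*where $\eta_s\in\{\eta,q\eta\}$ and $\eta_s\|\tilde H\|\le1/2$. There is a solution $\mathcal G\nu$, linear in $\nu$, with*

$$\max_s\|(\mathcal G\nu)_s\|\le\min\Big\{\Lambda|\nu|_*,\ \sqrt\kappa\sum_s\|\nu_s\|\Big\}.$$

*Every solution satisfies $\|w_s-(\mathcal G\nu)_s\|\le\sqrt\kappa(\|w_0\|+\|w_{\bar s}\|)$. If $\tilde H\succeq0$, then $(\mathcal G\nu)_0=0$.*

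**Proof.** Changing variables by $P^{-1/2}$ costs a factor $\sqrt\kappa$ and reduces to symmetric $H$. Let $\Pi_+$ and $\Pi_-$ project onto its nonnegative and negative eigenspaces. Define

$$(\mathcal G\nu)_t=\sum_{s<t}\ \prod_{l=s+1}^{t-1}(I-\eta_lH)\,\Pi_+\nu_s-\sum_{s\ge t}\ \prod_{l=t}^{s}(I-\eta_lH)^{-1}\Pi_-\nu_s.$$

This is a solution, and all its coefficient matrices are contractions. The difference between any solution $w$ and $\mathcal G\nu$ is obtained by propagating $\Pi_+w_0$ forward and $\Pi_-w_{\bar s}$ backward, again by contractions. This proves every claim except the bound by $\Lambda|\nu|_*$.

In the first sum, at an eigenvalue $a\ge0$, the coefficients with indices $s$ and $s-1$ differ by

$$\eta_sa\prod_{l=s+1}^{t-1}(1-\eta_la)\le\frac{\eta_sa}{1+a\sum_{l=s+1}^{t-1}\eta_l}\le\frac{\eta_s}{\sum_{l=s}^{t-1}\eta_l}.$$

In the second sum, at an eigenvalue $-a<0$, they differ by

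$$\eta_sa\prod_{l=t}^s(1+\eta_la)^{-1}\le\frac{\eta_s}{\sum_{l=t}^s\eta_l}.$$

In each case the right sides add up to at most $1+\ln(qT)$. By (4), the bound holds with the factor $2\sqrt\kappa(2+\ln(qT))\le\Lambda$. ∎

**Lemma 4.** *Let $\mathcal E$ be the event that $|\eta\zeta|_*\le\varsigma$ on each of the $2N$ probes and recoveries. Then $\mathbb P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, the sequence in (7) has $|\nu|_*\le r$ on every cycle. Moreover, $\|x_{t+1}-x_t\|\le r$ always.*

**Proof.** By (3) and (6), inequality (5) applies to each phase with $a=\varsigma/\Lambda^2$, $b=\varsigma/\Lambda$ and $x=\varsigma/2$. Each phase fails with probability at most $e^{-\Lambda}$, and $2Ne^{-\Lambda}\le\delta/2$.

The terms involving $\psi$ telescope within each phase. On $\mathcal E$ we therefore have

$$|\nu|_*\le(1+q)(\varsigma+D)+h\sqrt d\le r$$

on every cycle. Finally, $\alpha_t\sqrt d\le qD+h\sqrt d\le r$. ∎

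Call probe $k$ **calm** if the following three conditions hold:

$$\max_{t_k\le t\le t_k+K}\|x_t-x_{t_k}\|\le R,\qquad \operatorname{tr}(P_{t_k}-P_{t_k+K})\le\omega,\qquad |\eta\zeta|_*\le\varsigma\ \text{ on the probe}. \tag{9}$$

**Lemma 5.** *On a calm probe, with $P=P_{t_k}$,*

$$x_{t+1}=x_t-\eta P\nabla f(x_t)-\eta\zeta_t+\phi_t-h_t\bar u_t,\qquad |\phi|_*\le4\Lambda^{-3}h. \tag{10}$$

*Moreover, $\|\nabla f(\bar x_k)\|\le\epsilon$.*

**Proof.** By (7), the recursion holds with

$$\phi_t=\eta(\psi_t-\psi_{t-1})+Q_t\,\eta P_t\nabla f(x_t),\qquad Q_t=PP_t^{-1}-I.$$

On the probe, $|\nu|_*\le\varsigma+D+r/2\le R$. Hence (7) shows that the sequence $\eta P_t\nabla f(x_t)$ has $|\cdot|_*\le3R$. Also $Q_{t_k}=0$ and $\|Q_{t+1}-Q_t\|\le\kappa^2\operatorname{tr}(P_t-P_{t+1})$. By (4),

$$|\phi|_*\le D+3\kappa^2\omega R\le4\Lambda^{-3}h.$$

Summing (10) over the probe gives $\|\eta P\sum_t\nabla f(x_t)\|\le2R$. In the Taylor expansion of $\nabla f$ around $\bar x_k$, the linear terms average to zero. Thus

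$$\|\nabla f(\bar x_k)\|\le\frac{2\kappa R}{\tau}+\frac{MR^2}{2}\le\epsilon.\qquad∎$$

**Lemma 6.** *On $\mathcal E$, at most $C\Lambda^{-5}q^{-3}N$ probes are not calm.*

**Proof.** Fix an outcome in $\mathcal E$. We construct a path close to $x_t$ that follows preconditioned gradient descent with a small error at every step. The path may depend on the future, since the argument is deterministic.

*Partition.* Put $R_0=R/q$ and $W=2\Lambda r=2\Lambda^{-3}R_0$. Starting at the beginning of a cycle, cut whenever the distance from the previous cutting point first exceeds $R_0$. If no cut occurs, the whole cycle is one *quiet* piece. Otherwise, attach the final remainder to the preceding piece and call all pieces of the cycle *active*.

Every piece stays within $2R_0+r\le3R_0$ of its starting point. Every active piece contains a displacement larger than $R_0$. The duration $\tau_I=\sum_{t\in I}\eta_t$ of a piece is at most $\bar\tau=(1+q)\tau$, with equality for quiet pieces. By (6), $MR_0\le1/\bar\tau$.

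*Construction.* For each endpoint $a$ of a piece, put $A_a=\nabla^2f(x_a)$. On the pieces adjacent to $a$ we have $\|x_t-x_a\|\le6R_0$ and $|\nu|_*\le2r$. On these pieces Lemma 3 gives a solution of

$$w_{t+1}^a=(I-\eta_tP_aA_a)w_t^a+\nu_t,\qquad \|w_t^a\|\le W.$$

Let $\chi_a$ be the hat function that equals $1$ at $a$, vanishes at the other endpoints, and is linear on each piece in the clock $\sum_{s<t}\eta_s$. Define

$$w_t=\sum_a\chi_a(t)w_t^a,\qquad y_t=x_t-w_t,\qquad \dot y_t=(y_{t+1}-y_t)/\eta_t.$$

Then $\|w_t\|\le W$. Write $\nabla f(x_t)-\nabla f(y_t)=\bar A_tw_t$, where $\bar A_t$ is the average Hessian on the segment between the two points. Subtracting the recursions cancels $\nu_t$ and gives $\dot y_t=-P_t\nabla f(y_t)+F_t$, where

$$F_t=\sum_a\chi_a(t)(P_aA_a-P_t\bar A_t)w_t^a-\sum_a\frac{\chi_a(t+1)-\chi_a(t)}{\eta_t}\,w_{t+1}^a.$$

Let $t$ be a step of a piece $I$ in cycle $k$, and put $\pi_k=\|P_{t_k}-P_{t_{k+1}}\|$. Only the two endpoints of $I$ contribute to $F_t$. For both, $\|A_a-\bar A_t\|\le7MR_0\le7/\tau_I$ and $\|P_a-P_t\|\le\pi_k$. Therefore

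$$\|F_t\|\le W(9/\tau_I+L\pi_k),\qquad \frac\kappa2\sum_{t\in I}\eta_t\|F_t\|^2\le\frac{81\kappa W^2}{\tau_I}+\kappa W^2L^2\pi_k^2\tau_I. \tag{11}$$

Monotonicity of $P_t$ gives $\sum_k\pi_k^2\le\sum_k\pi_k\le d$.

*Descent.* By smoothness and $\eta_tL\le1/2$,

$$f(y_{t+1})-f(y_t)\le\eta_t\langle F_t-\dot y_t,P_t^{-1}\dot y_t\rangle+\frac{\eta_t}4\|\dot y_t\|^2\le\frac{\kappa\eta_t}2\|F_t\|^2-\frac{\eta_t}4\|\dot y_t\|^2.$$

On an active piece, $y$ moves by at least $R_0/2$. By Cauchy–Schwarz,

$$\frac18\sum_{t\in I}\eta_t\|\dot y_t\|^2\ge\frac{R_0^2}{32\tau_I}\ge\frac{81\kappa W^2}{\tau_I}.$$

This absorbs the first error term of (11) on active pieces. There are at most $N$ quiet pieces, and $f(y_1)\le f(x_1)+GW$. Summing over all pieces gives

$$\frac18\sum_{t=1}^T\eta_t\|\dot y_t\|^2\le\Delta+GW+\frac{81\kappa NW^2}{\bar\tau}+\kappa\bar\tau W^2L^2d. \tag{12}$$

*Counting.* In a probe that violates the first condition of (9), $y$ moves by at least $R/2$. Such a probe contributes at least $R^2/(32\tau)$ to the left side of (12). Using $W\le R$, $\kappa W^2/R^2\le4\Lambda^{-5}q^{-2}$ and $q\tau\le\bar\tau\le2q\tau$, the number of these probes is at most

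$$C\left(\frac{\Lambda^9\Delta\sqrt M}{\epsilon^{3/2}}+\frac{\Lambda^5G}{\epsilon}+\frac{N}{\Lambda^5q^3}+\frac{dL^2}{M\epsilon}\right)\le\frac{CN}{\Lambda^5q^3}.$$

At most $d/\omega=2\Lambda^9qd^{3/2}\le2\Lambda^{-5}q^{-3}N$ probes violate the second condition. None violates the third on $\mathcal E$. ∎

**Lemma 7.** *Let $q=d^{1/10}$. If $\lambda_{\min}(\nabla^2f(x_{t_k}))\le-\gamma/2$, then*

$$\mathbb P(\text{probe }k\text{ is not calm}\mid\mathcal H_k)\ge\Lambda^{-4}q^{-3}.$$

**Proof.** Condition on $\mathcal H_k$ throughout, and suppose that this probability $p$ is smaller than $\Lambda^{-4}q^{-3}$. Put

$$P=P_{t_k},\qquad A=\nabla^2f(x_{t_k}),\qquad S=I-\eta PA.$$

The matrix $S$ is similar to $I-\eta P^{1/2}AP^{1/2}$, so its eigenvalues are real and lie in $[3/4,5/4]$. The Rayleigh quotient shows that the largest one satisfies $\lambda\ge1+\eta\gamma/(2\kappa)$. Choose a unit vector $v$ with $S^\top v=\lambda v$. For every $j\ge0$ we have $\|(S/\lambda)^j\|\le\sqrt\kappa$.

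Let $t^*$ be the spike time, and let $\bar s=t_k+K-t^*-1\ge K/2$ be the number of later rounds in the probe. Then

$$\lambda^{\bar s/2}\ge e^{\Lambda/(16\kappa)}\ge dT,\qquad\text{and hence}\qquad 2R\lambda^{-\bar s/2}\le\Lambda^{-2}h. \tag{13}$$

*Step 1: three runs.* Run 0 is the algorithm. Write $u=\bar u_{t^*}$. Given $\mathcal F_{t^*}^+$, the rounding outcomes of different coordinates are independent. Let $\mu$ be the conditional mean of $u$.

Run 1 agrees with run 0 through round $t^*$ and then uses fresh samples and coins.

Run 2 agrees with run 0 up to the rounding in round $t^*$, and replaces $u$ by a vector $u'$ defined as follows. For each $j$ with $v_j\ne0$ and $u_j=-\operatorname{sign}v_j$, independently flip $u_j$ with probability

$$\frac{|v_j|}{\Lambda}\cdot\frac{1+\mu_j\operatorname{sign}v_j}{2}.$$

In a flipped coordinate, redraw the workers' bits from their conditional law given the new server bit. Update the errors according to these bits. Afterwards run 2 also uses fresh samples and coins.

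Put $X=\langle v,u'-u\rangle\ge0$. Given $\mathcal F_{t^*}^+$, coordinate $j$ is flipped with probability $|v_j|V_{t^*,j}/(4\Lambda)$. Through the rounding in round $t^*$, run 0 coincides with a run that has no spike in this cycle, and $t^*$ is uniform and independent of that run. Lemma 2 therefore gives

$$\mathbb EX=\frac1{2\Lambda}\sum_jv_j^2\,\mathbb EV_{t^*,j}\ge\frac1{64\kappa\Lambda}. \tag{14}$$

Given all of run 0, the flips are independent and have probabilities at most $|v_j|$. Thus, for any vector $c$ determined by run 0,

$$\mathbb E[\langle c,u'-u\rangle^2\mid\text{run }0]\le\Big(2\sum_j|c_jv_j|\Big)^2+4\|c\|^2\le8\|c\|^2,\qquad \mathbb E\|u'-u\|^2\le4\sqrt d. \tag{15}$$

The law of run 2 has the following density with respect to the law of run 0:

$$\prod_j\Big(1+\frac{v_j(u_j'-\mu_j)}{2\Lambda}\Big)\le\exp\Big(\frac{\langle v,u'-\mu\rangle}{2\Lambda}\Big).$$

Given $\mathcal F_{t^*}^+$, the signs $u_j'$ are independent and $\langle v,u'-\mu\rangle$ has mean at most $1$. By Hoeffding's inequality, the density exceeds $e$ in run 2 with probability at most $e^{-\Lambda^2/2}$.

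Let $\mathcal A$ be the event that the probe is calm in all three runs. Run 1 has the same law as run 0, so

$$\mathbb P(\mathcal A^c)\le(2+e)p+e^{-\Lambda^2/2}\le6\Lambda^{-4}q^{-3}. \tag{16}$$

*Step 2: growth of the differences.* Work on $\mathcal A$, and let superscripts denote runs. Index time by $s$, where $t=t^*+1+s$. For $i\in\{1,2\}$ put $w_s=x_t^i-x_t^0$. Then $w_0=0$ for $i=1$, and $w_0=-\alpha_{t^*}(u'-u)$ for $i=2$, where $h\le\alpha_{t^*}\le2h$. By (10),

$$w_{s+1}=w_s-\eta P\big(\nabla f(x_t^i)-\nabla f(x_t^0)\big)+\tilde\nu_s,\qquad \tilde\nu_s=-\eta(\zeta_t^i-\zeta_t^0)+\phi_t^i-\phi_t^0, \tag{17}$$

and $|\tilde\nu|_*\le3\varsigma$.

Both runs stay in the ball of radius $R$ around $x_{t_k}$. So $w_{s+1}$ differs from $Sw_s+\tilde\nu_s$ by at most $\eta MR\|w_s\|$, and $\|w_{\bar s}\|\le2R$. Apply Lemma 3 to $\lambda^{-s/2}w_s$, with $I-\eta H=S/\sqrt\lambda$. For $U=\max_s\lambda^{-s/2}\|w_s\|$ it gives

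$$U\le\sqrt\kappa\big(\|w_0\|+2R\lambda^{-\bar s/2}\big)+3\Lambda\varsigma+\sqrt\kappa\,\tau MR\,U.$$

Since $\sqrt\kappa\,\tau MR\le\Lambda^{-2}$, it follows from (13) that

$$U\le2\sqrt\kappa\|w_0\|+8\Lambda\varsigma. \tag{18}$$

*Step 3: linearization along run 0.* When run 0 is calm, put $S_s=I-\eta P\nabla^2f(x_t^0)$ and define

$$v_{\bar s}=v,\qquad v_s=\lambda^{-1}S_s^\top v_{s+1}.$$

When run 0 is not calm, put $v_s=v$ for all $s$. In the calm case $\|S_s-S\|\le\eta MR$, and

$$v_s-v=\lambda^{-1}S^\top(v_{s+1}-v)+\lambda^{-1}(S_s-S)^\top v_{s+1}.$$

Unrolling this recursion gives $\max_s\|v_s-v\|\le\Lambda^{-2}\max_s\|v_s\|$. In both cases, therefore,

$$\|v_s\|\le2,\qquad \|v_s-v\|\le2\Lambda^{-2}. \tag{19}$$

For a sequence $c$, define $\mathcal L(c)=\sum_{s<\bar s}\lambda^{-s-1}\langle v_{s+1},c_s\rangle$. When run 0 is calm, every solution of $z_{s+1}=S_sz_s+c_s$ satisfies

$$\lambda^{-\bar s}\langle v,z_{\bar s}\rangle=\langle v_0,z_0\rangle+\mathcal L(c). \tag{20}$$

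Take $z_0=0$ and apply Lemma 3 to $\lambda^{-s}z_s$, with $I-\eta H=S/\lambda$, for which $\tilde H\succeq0$. Treating $(S_s-S)z_s$ as an additional input gives

$$\max_s\lambda^{-s}\|z_s\|\le\Lambda|c|_*+\Lambda^{-2}\max_s\lambda^{-s}\|z_s\|.$$

Hence $|\mathcal L(c)|\le2\Lambda|c|_*$.

On $\mathcal A$, Taylor's formula turns (17) into $w_{s+1}=S_sw_s+\tilde\nu_s+o_s$, where $\|o_s\|\le\frac12\eta M\lambda^sU^2$. We have $\tau M=\Lambda/\ell$. Because $q=d^{1/10}$, we also have $h=\ell/(2\Lambda^8q^6)$. By (18) and (19),

$$|\mathcal L(o)|\le\tau MU^2\le\frac{C\Lambda^2\|w_0\|^2}{\ell}+\frac{C\ell}{\Lambda^{15}q^6}\le C\Lambda^{-2}h\Big(1+\frac{\|u'-u\|^2}{\sqrt d}\Big).$$

Also $|\mathcal L(\phi^i-\phi^0)|\le16\Lambda^{-2}h$.

Put $Z^i=\mathcal L(\eta\zeta^i)$ for $i=0,1,2$. Apply (20) to $w$ for $i=1$ and for $i=2$, and bound its left side by (13). Subtracting the two relations cancels $Z^0$. On $\mathcal A$ we obtain

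$$\big|\alpha_{t^*}\langle v_0,u'-u\rangle-(Z^1-Z^2)\big|\le C\Lambda^{-2}h\Big(1+\frac{\|u'-u\|^2}{\sqrt d}\Big). \tag{21}$$

*Step 4: averaging out the sampling noise.* The vectors $v_s$ are determined by run 0, while runs 1 and 2 use fresh samples. Given run 0 and all bits of round $t^*$, each of $Z^1,Z^2$ is therefore a sum of martingale differences, and $\mathbb EZ^1=\mathbb EZ^2=0$.

By (3), (6) and (19), these differences have size at most $2\varsigma/\Lambda^2$ and total conditional variance at most $4\varsigma^2/\Lambda^2$. Inequality (5) gives $\mathbb P(|Z^i|>\varsigma)\le e^{-\Lambda}$ for $i=1,2$. Hence

$$|\mathbb E[Z^i\mathbf 1_{\mathcal A}]|=|\mathbb E[Z^i\mathbf 1_{\mathcal A^c}]|\le\varsigma\big(\mathbb P(\mathcal A^c)+e^{-\Lambda/2}\big)\le7\varsigma\Lambda^{-4}q^{-3}\le C\Lambda^{-2}h.$$

The last inequality uses $\varsigma/h=2q^3/\Lambda$.

By (15) and (19), $\mathbb E|\langle v_0-v,u'-u\rangle|\le C\Lambda^{-2}$. Taking expectations on $\mathcal A$ in (21), and using (15) again, gives $\mathbb E[X\mathbf 1_{\mathcal A}]\le C\Lambda^{-2}$. On the complement, (15) and (16) give

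$$\mathbb E[X\mathbf 1_{\mathcal A^c}]\le\sqrt{8\,\mathbb P(\mathcal A^c)}\le C\Lambda^{-2}.$$

Thus $\mathbb EX\le C\Lambda^{-2}$. But (14) gives $\mathbb EX\ge C_0/(64\Lambda^2)$, a contradiction for large $C_0$. ∎

### A.2 Proof of Theorem 1

**Proof.** On $\mathcal E$, Lemma 6 shows that at most $C\Lambda^{-5}q^{-3}N\le N/20$ probes are not calm. Lemmas 4 and 5 then give part (a).

For part (b), let $I_k$ be the indicator that probe $k$ is not calm. Let $\mathcal S$ be the set of cycles with $\lambda_{\min}(\nabla^2f(x_{t_k}))\le-\gamma/2$. The event $\{k\in\mathcal S\}$ is $\mathcal H_k$-measurable, and $I_k$ is $\mathcal H_{k+1}$-measurable. By Azuma's inequality, with probability at least $1-\delta/2$,

$$\sum_{k\in\mathcal S}\big(\mathbb E[I_k\mid\mathcal H_k]-I_k\big)\le\sqrt{2N\ln(2/\delta)}\le\Lambda^{-5}q^{-3}N.$$

The last inequality uses $N\ge\Lambda^{14}q^{19}$. On the intersection of this event with $\mathcal E$, Lemmas 6 and 7 give

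$$\Lambda^{-4}q^{-3}|\mathcal S|\le\sum_kI_k+\Lambda^{-5}q^{-3}N\le C\Lambda^{-5}q^{-3}N.$$

Hence $|\mathcal S|\le CN/\Lambda\le N/20$.

At least $9N/10$ cycles therefore have a calm probe and lie outside $\mathcal S$. For each of them, Lemma 5 gives $\|\nabla f(\bar x_k)\|\le\epsilon$. Since $\|\bar x_k-x_{t_k}\|\le R$,

$$\lambda_{\min}(\nabla^2f(\bar x_k))\ge-\gamma/2-MR\ge-\gamma.$$

The total failure probability is at most $\delta$. ∎

### A.3 Proof of Proposition 1

**Proof.** Put $z_t=x_t-\eta\psi_{t-1}$. By Lemma 1, $z_1=x_1$ and

$$z_{t+1}=z_t-\eta\big(P_t\nabla f(x_t)+\zeta_t\big),\qquad \|z_t-x_t\|\le4\eta B\sqrt d/\theta.$$

For $0\preceq P\preceq I$ we have $-2\langle a,Pb\rangle\le-\langle b,Pb\rangle+\|a-b\|^2$ and $\|Pb\|^2\le\langle b,Pb\rangle$. Together with smoothness, (3) and $\eta L\le1/2$, these give

$$\mathbb E[f(z_{t+1})\mid\mathcal F_t]\le f(z_t)-\frac{\eta}{4\kappa}\|\nabla f(x_t)\|^2+\frac{\eta L^2}{2}\|z_t-x_t\|^2+\frac{L\eta^2\sigma^2}{2n}.$$

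Summing over $t$ proves the first bound. For the second, take

$$\eta=\min\left\{\frac1{2L},\ \sqrt{\frac{n\Delta}{L\sigma^2T}},\ \Big(\frac{\Delta\theta^2}{L^2B^2dT}\Big)^{1/3}\right\}.\qquad∎$$

## B Discussion

The factor $\Lambda^{36}$ in the number of rounds has not been optimized. Because it contains $\kappa^{36}$, Theorem 1 is most informative when the offset $\rho$ is comparable to $G$. For example, $\rho=G$ gives $\kappa=2$. The schedule depends on the problem constants, and we have not tested it experimentally.

The proof uses the running maximum, which Peng et al. include in their analysis but usually omit in experiments. It also requires all workers to have the same mean gradient. Our results do not cover the version without the maximum, or heterogeneous data.

Arjevani et al. [1] prove an $\Omega(\epsilon^{-7/2})$ lower bound for finding a small gradient with zero-respecting stochastic first-order methods, under a Lipschitz gradient and Hessian. Their instances have bounded variance and unrestricted dimension, and need not satisfy Assumption 4 with a fixed $G$. Our exponent of $\epsilon$ matches theirs, but we do not claim minimax optimality on our class. Whether the exponent $9/10$ can be lowered remains open.
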